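\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Rem}{Rem}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}

\title{Optimal Rates for Langevin MCMC with General Noise\\ on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
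\maketitle

\begin{abstract}
Cheng, Zhang and Sra showed that Langevin MCMC with stepsize $\delta$ on a Riemannian manifold stays within $W_1$ distance $\tilde O(\delta^{1/2})$ of the underlying diffusion when the noise is Gaussian, and within $\tilde O(\delta^{1/6})$ when the noise is a bounded, smooth random vector field. We prove the bound $O(\delta^{1/2})$, without logarithms and uniformly in time, for every martingale noise with identity covariance, a bounded moment of order above three, and a Lipschitz third-moment tensor. For a randomly chosen iterate, and for every invariant law, a bounded conditional third moment suffices, with no regularity at all. With $p\in(2,3)$ moments the rate is $\delta^{(p-2)/2}$. These three rates are optimal for their noise classes. Neither derivatives of the curvature nor the injectivity radius enter, and apart from the mixing constants of the diffusion the dependence on all parameters is polynomial.
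\end{abstract}

\section{Introduction}
To sample from a distribution on a Riemannian manifold $(M,g)$, one often simulates a diffusion
\begin{equation}\label{e:sde}
dX_t=\beta(X_t)\,dt+dB^g_t
\end{equation}
that leaves the distribution invariant. Here $\beta$ is a vector field, and \eqref{e:sde} stands for the process with generator $\cL=\frac12\Delta+\ip{\beta,\nabla}$. What is actually computed is a geodesic walk
\begin{equation}\label{e:walk}
x_{k+1}=\Exp_{x_k}\bigl(\delta\beta(x_k)+\sqrt\delta\,\xi_k\bigr),
\end{equation}
where $\xi_k\in T_{x_k}M$ is centred and has identity covariance. Gaussian $\xi_k$ gives the geometric Euler--Maruyama scheme. Random signs and minibatch gradients give other laws, which may vary with the position and with the past. The convergence of such walks as $\delta\to0$ is classical \cite{Jor}.

Cheng, Zhang and Sra \cite{CZS} made this convergence quantitative in intrinsic terms. For bounded curvature and a Lipschitz, distant-dissipative drift, their Theorem~1 bounds the $W_1$ error after $K$ Gaussian steps by $\tilde O(\delta^{1/2})$, where $\tilde O$ hides powers of $\log K$ and $\log(1/\delta)$; see also \cite{CZS2}. Without Gaussianity their rate drops to $\tilde O(\delta^{1/6})$ \cite[Theorem~2 and Lemma~5]{CZS}. That result also needs two bounded derivatives of the curvature, and a noise field that is almost surely bounded together with two derivatives.

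The later rates on manifolds that we know of concern Gaussian noise or smooth test functions. Zhan and Sugiyama \cite{ZS} prove strong order $1/2$ for the Gaussian scheme on well-embedded submanifolds. Bharath, Lewis, Sharma and Tretyakov \cite{BLST} prove weak order one for smooth test functions on compact manifolds. To our knowledge the exponent $1/6$ has not been improved in the setting of \cite{CZS}.

\subsection*{Goals and Contributions}
\paragraph{Goal I.} The first goal is to remove Gaussianity from \cite[Theorem~1]{CZS} with no loss in the rate and no added geometric hypothesis.
\begin{itemize}
\item[--] Theorem~\ref{t:1} gives the error $O(\delta^{1/2})$ at every iterate, for a class of noises that contains the Gaussian and the random fields of \cite{CZS}. For the latter, the number of steps needed for accuracy $\epsilon$ falls from $\tilde O(\epsilon^{-6})$ to $O(\epsilon^{-2}\log\frac1\epsilon)$.
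\item[--] The theorem also covers heavy-tailed noise, and Lemma~\ref{l:lower} gives matching lower bounds.
\item[--] The main tool is a third-order expansion of the diffusion semigroup (Lemma~\ref{l:cubic}) that uses only bounds on the curvature and on $\nabla\beta$.
\end{itemize}

\paragraph{Goal II.} The second goal is to reach the same rate under the hypothesis of the Berry--Esseen theorem alone, namely three moments.
\begin{itemize}
\item[--] Theorem~\ref{t:2} shows that for arbitrary adapted noise with a bounded third moment, the error averaged over any time window of unit length is $O(\delta^{1/2})$.
\item[--] The same bound then holds for a random iterate and for every invariant law of the walk (Corollary~\ref{c:inv}).
\end{itemize}

\section{Preliminaries: notation and assumptions}
The manifold $M$ is complete, connected, without boundary and of dimension $d$. Its distance is $\dist$. Tensors carry the Hilbert--Schmidt norm, and we identify vectors with covectors. We write $P_t$ for the semigroup of \eqref{e:sde} and $\mu_k$ for the law of $x_k$. Conditional expectation given $x_0,\xi_0,\dots,\xi_{k-1}$ is denoted by $\E_k$.

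\begin{assumption}[Curvature and drift]\label{a:geo}
For all tangent vectors, $|R(u,v)w|\le L_R|u||v||w|$ and $|\nabla_v\beta|\le L_\beta|v|$.
\end{assumption}
We put $\kappa=1+dL_R+L_\beta$. We take $\beta$ to be smooth; Remark~\ref{r:lip} extends the results to Lipschitz $\beta$. The next assumption is needed only for long times.

\begin{assumption}[Confinement and mixing]\label{a:mix}
There are a point $x^*$ with $\beta(x^*)=0$ and constants $m\in(0,1]$, $\cR\ge0$, $\Theta\ge1$, $\alpha>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $\dist(x,x^*)\ge\cR$, there is $z\in T_xM$ with $\Exp_xz=x^*$, $|z|=\dist(x,x^*)$ and $\ip{\beta(x),z}\ge m|z|^2$.
\item[(ii)] $W_1(\mu P_t,\mu'P_t)\le\Theta e^{-\alpha t}W_1(\mu,\mu')$ for all $t\geq0$ and all laws $\mu,\mu'$ with a finite first moment.
\end{enumerate}
\end{assumption}
By (ii), the diffusion has a unique invariant law $\pi$ with a finite first moment.

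The hypotheses of \cite[Theorem~1]{CZS} imply Assumption~\ref{a:mix}. There $\beta$ is $(m,q,\cR)$-distant-dissipative, $\Ric\ge-L_{\Ric}$, $m\ge2L_{\Ric}$ and $q+L_{\Ric}\ge0$. Property (i), with $\min\{m,1\}$ in place of $m$, is distant dissipativity for the pair $(x,x^*)$. Property (ii) is \cite[Lemma~3]{CZS}, which goes back to Eberle \cite{Eb}. It holds with
\begin{equation}\label{e:eberle}
\Theta=2e^{(q+L_{\Ric})\cR^2/2},\qquad
\alpha=\min\Bigl\{\frac m{16},\frac1{2\cR^2}\Bigr\}e^{-(q+L_{\Ric})\cR^2/2}.
\end{equation}

The noise need not be Markov, and its first two moments need only be approximately correct.
\begin{assumption}[$p$ moments]\label{a:noise}
For some $p>2$ and $L_\xi\ge1$, almost surely and for all $k$,
\[
\E_k|\xi_k|^p\le L_\xi^p,\qquad |\E_k\xi_k|\le L_\xi\delta,\qquad |\E_k\xi_k^{\otimes2}-I|\le L_\xi\sqrt\delta .
\]
\end{assumption}
We put $\bar p=\min\{p,3\}$ and $B_0=1+\E\,\dist(x_0,x^*)^{\bar p}$, and we assume $B_0<\infty$. The last assumption is used in only one case of Theorem~\ref{t:1}.

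\begin{assumption}[Lipschitz skewness]\label{a:skew}
There is a symmetric $3$-tensor field $S$ with $|S|\le L_S$ that is $L_S$-Lipschitz in parallel frames along geodesics, such that $|\E_k\xi_k^{\otimes3}-S(x_k)|\le L_S\sqrt\delta$ almost surely for all $k$.
\end{assumption}

The letter $C$ denotes constants bounded by a polynomial in those of $d,L_R,L_\beta,L_\xi,L_S,\cR,1/m$ that occur in the assumptions in force. The polynomial depends only on $p$. In particular, $C$ never depends on $\delta$, $\Theta$, $\alpha$ or the number of steps.

\section{Langevin MCMC with Non-Gaussian Noise on Riemannian Manifolds}
Define
\[
\varepsilon(\delta)=\begin{cases}
\delta^{1/2}&\text{if $p>3$ and Assumption~\ref{a:skew} holds},\\
\delta^{1/2}\log(e/\delta)&\text{if }p=3,\\
\delta^{(p-2)/2}&\text{if }2<p<3.
\end{cases}
\]
Noise with $p>3$ that fails Assumption~\ref{a:skew} falls under the second line. We first state a bound on a time interval whose length does not depend on $\delta$.

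\begin{lemma}\label{l:short}
Let Assumptions~\ref{a:geo} and~\ref{a:noise} hold, and let $x_0$ be deterministic. If $K\ge1$ and $K\delta\le1/\kappa$, then
\[
W_1(\mu_K,\mu_0P_{K\delta})\le C\,(1+|\beta(x_0)|)^{\bar p}\,\varepsilon(\delta).
\]
\end{lemma}

\begin{theorem}[Error at every iterate]\label{t:1}
Let Assumptions~\ref{a:geo}, \ref{a:mix} and~\ref{a:noise} hold, and let $\delta\le m/(8\kappa^2)$. For every $K\ge0$ and every law $\mu'$ with a finite first moment,
\[
W_1(\mu_K,\mu'P_{K\delta})\le\Theta e^{-\alpha K\delta}\,W_1(\mu_0,\mu')+C\,\Theta\Bigl(1+\frac1\alpha\Bigr)B_0\,\varepsilon(\delta).
\]
\end{theorem}
Lemma~\ref{l:short} is proved in Appendix~\ref{s:short} and Theorem~\ref{t:1} in Appendix~\ref{s:long}.

\subsection{Discussion of Theorem~\ref{t:1}}
\paragraph{Comparison with \cite{CZS}.}
Gaussian noise satisfies Assumptions~\ref{a:noise} and~\ref{a:skew} with $p=4$, $L_\xi=\sqrt{d+2}$ and $S=0$. Under \eqref{e:eberle} we have $\Theta(1+1/\alpha)\le Ce^{(q+L_{\Ric})\cR^2}$, which is the exponential factor in \cite[Theorem~1]{CZS}. That theorem is therefore a special case, up to the factor $2$ that \eqref{e:eberle} puts in the transient term. The logarithms disappear, the stepsize restriction no longer involves $K$, and no bound on $\nabla R$ is used.

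The i.i.d.\ fields $\xi_k(\cdot)$ of \cite[Theorem~2]{CZS} are bounded and Lipschitz. They satisfy both noise assumptions with $p=4$ and $S(x)=\E\,\xi(x)^{\otimes3}$. Theorem~2 of \cite{CZS} reaches accuracy $\tilde O(\delta^{1/2})$ over a time $\delta^{1/3}$, and Lemma~\ref{l:short} keeps this accuracy over a time of order one. This is why the long-time exponent rises from $1/6$ to $1/2$.

\paragraph{Optimality.}
The following is proved in Appendix~\ref{s:lower}.
\begin{lemma}\label{l:lower}
Let $M=\mathbb R$ and $\beta(x)=-x$. For i.i.d.\ noise with mean $0$ and variance $1$, let $\pi_\delta$ be the invariant law of \eqref{e:walk}. There is $c>0$ such that:
\begin{enumerate}
\item[(i)] for one fixed two-point noise, $W_1(\pi_\delta,\pi)\ge c\,\delta^{1/2}$ for all small $\delta$;
\item[(ii)] for each $p\in(2,3)$ and all small $\delta$, some noise with $\E|\xi|^p\le2$ has $W_1(\pi_\delta,\pi)\ge c\,\delta^{(p-2)/2}$.
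\end{enumerate}
\end{lemma}
Optimality here refers to the class of noises. We do not claim that $1/2$ is the best exponent for Gaussian noise; for flat, strongly log-concave targets it is not \cite{PW}. Nor do we claim that the logarithmic factor at $p=3$, or the dependence on $d$, is sharp.

\subsection{Proof Sketch of Theorem~\ref{t:1} and Origins of the Method}
\paragraph{I. Telescoping.} We follow $P_tf$ along the walk, as in Lindeberg's method and in \cite{TT}. The leading error is the skewness of the noise paired with a third derivative of $P_tf$. For Lipschitz $f$ this derivative has size $1/t$ even in flat space, so taking absolute values costs a logarithm.

\paragraph{II. A substitute for the third derivative.} Assumption~\ref{a:geo} gives no pointwise control of $\nabla^3P_tf$. We use instead an averaged difference quotient $A_\rho$ of the Hessian. In a radial frame, the equation for $\nabla P_tf$ is a flat equation plus a small divergence, and Jacobi fields alone bound that divergence. The dyadic harmonic approximation of Caffarelli \cite{Caf} and X.-J.~Wang \cite{XJW} then shows that $A_\rho$ acts as a third derivative and varies slowly at scale $\rho$.

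\paragraph{III. Removing the logarithm.} The law of the walk may be singular, so we cannot integrate by parts against it. We move the cubic term to the diffusion by an optimal coupling and integrate by parts there. If $W$ is the error being estimated, this gives $W/\sqrt\delta\lesssim(1+W/\sqrt\delta)^{1/4}$. Feeding the unknown error back into its own bound is a familiar device in normal approximation; see for instance \cite{Bol}.

\section{Diffusion Approximation under Three Moments Alone}
We now drop Assumption~\ref{a:skew} and the extra moment. The logarithm in Theorem~\ref{t:1} can then matter only at a small fraction of the iterates.

\begin{lemma}\label{l:avg}
Let Assumption~\ref{a:geo} hold, let Assumption~\ref{a:noise} hold with $p=3$, and let $x_0$ be deterministic. If $N\delta\le1/\kappa$, then
\[
\delta\sum_{k=0}^{N-1}W_1(\mu_k,\mu_0P_{k\delta})\le C\,(1+|\beta(x_0)|)^3\sqrt\delta .
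\]
\end{lemma}

\begin{theorem}[Error on average]\label{t:2}
Let Assumptions~\ref{a:geo} and~\ref{a:mix} hold, let Assumption~\ref{a:noise} hold with $p=3$, and let $\delta\le m/(8\kappa^2)$. For all integers $K\ge0$ and $n\ge1/(\kappa\delta)$,
\[
\frac1n\sum_{k=K}^{K+n-1}W_1(\mu_k,\mu_0P_{k\delta})\le C\,\Theta\Bigl(1+\frac1\alpha\Bigr)B_0\sqrt\delta .
\]
\end{theorem}

\begin{corollary}\label{c:inv}
In the setting of Theorem~\ref{t:2}, let $\bar\mu$ be the law of an iterate whose index is uniform on $\{K,\dots,K+n-1\}$ and independent of the walk. Then
\[
W_1(\bar\mu,\pi)\le\Theta e^{-\alpha K\delta}W_1(\mu_0,\pi)+C\Theta(1+1/\alpha)B_0\sqrt\delta .
\]
If $\xi_k$ is drawn from a fixed measurable kernel at $x_k$ that satisfies Assumption~\ref{a:noise} with $p=3$ at every point, then every invariant law $\pi_\delta$ of the walk satisfies $W_1(\pi_\delta,\pi)\le C\Theta(1+1/\alpha)\sqrt\delta$.
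\end{corollary}
The proofs are in Appendices~\ref{s:avg} and~\ref{s:long}.

\subsection{Discussion of Theorem~\ref{t:2}}
The rate is optimal by Lemma~\ref{l:lower}(i). The theorem allows the law of each $\xi_k$ to be chosen by an adversary who knows the whole past.

The closest results we know are Euclidean. For a strongly monotone $C^2$ drift, Fang, Shao and Xu \cite[Theorem~4.1 and Remark~4.2]{FSX} bound $W_1(\pi_\delta,\pi)$ by $O(\sqrt\delta\log\frac1\delta)$. They remove the logarithm from their general bound for sums of independent bounded vectors. Cheng, Bartlett and Jordan \cite{CBJ} obtain order $\sqrt\delta$ in the stronger metric $W_2$, for smooth strongly convex potentials and noise obeying almost sure bounds. Bonis \cite{Bon} gives steady-state bounds for reversible diffusions.

On manifolds, Stein's method was developed under positive Bakry--\'Emery curvature by Thompson \cite{Th} and by Le, Lewis, Bharath and Fallaize \cite{LLBF}. Thompson names rates for geodesic random walks as a prospective application.

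\subsection{Proof Sketch of Theorem~\ref{t:2}}
We choose one Lipschitz test function for each time and solve $\partial_sU+\cL U=-F$ with these functions as the source. Parabolic maximal regularity in $L^2$ controls $\nabla^3U$ along the diffusion, so no cancellation from the skewness is needed. Long steps are handled by a maximal function of $\nabla^3U$ along geodesics. This is the method of rotations, with the geodesic flow in place of translations. The coupling of Step~III then closes the estimate.

\appendix

\section{Conventions, Moments and Fisher Information}
\subsection{Normalization and standard facts}
Replace $(g,\beta,\xi_k,\delta,t)$ by $(\kappa g,\beta/\kappa,\xi_k/\sqrt\kappa,\kappa\delta,\kappa t)$. The walk is unchanged, and the noise assumptions persist with the same constants. The triple $(m,\cR,\alpha)$ becomes $(m/\kappa,\sqrt\kappa\,\cR,\alpha/\kappa)$. Since $\kappa$ is polynomial in the parameters, it suffices to prove all statements with $1$ in place of $\kappa$, assuming
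\[
dL_R\le1,\qquad L_\beta\le1,\qquad\delta\le1 .
\]
We write $O(a)$ for a quantity of norm at most $Ca$, and we set
\[
h=\sqrt\delta,\qquad v_k=\delta\beta(x_k)+h\xi_k,\qquad
\Lambda=(1+|\beta|^2)^{1/2},\qquad\lambda_t=t^{-1/2}+\Lambda,\qquad\Lambda_0=\Lambda(x_0).
\]
The functions $\Lambda$ and $\lambda_t$ are $1$-Lipschitz and at least $1$. Hence they change by at most a factor $2$ over distance $1$.

We use the following known facts.
\begin{enumerate}
\item[(F1)] For smooth $u$, Bochner's formula gives $\nabla\cL u=\frac12\Delta\nabla u+\nabla_\beta\nabla u+\mathcal V\nabla u$. Here $\Delta$ is the connection Laplacian, and $\mathcal V=(\nabla\beta)^{\top}-\frac12\Ric$ has operator norm at most $3/2$. Consequently the diffusion does not explode, and $\Lip(P_tf)\le e^{3t/2}\Lip(f)$ for bounded Lipschitz $f$ \cite[Chapter~2]{FYW}.
\item[(F2)] If $\Exp_xz=o$ and $|z|=\dist(x,o)$, then $\dist(\Exp_xv,o)^2\le|z|^2-2\ip{v,z}+(1+|z|)|v|^2$ for every $v\in T_xM$. This is Toponogov's hinge comparison combined with the trigonometric bound of \cite{ZhS}.
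\item[(F3)] Since the curvature is bounded, for each $o\in M$ there is a smooth function $\varrho\ge1+\dist(\cdot,o)$ with bounded gradient and Hessian \cite{Tam}.
\item[(F4)] The geodesic flow preserves Liouville measure on $TM$ and on the unit sphere bundle. By Wiener's dominated ergodic theorem \cite[Section~1.6]{Kr}, the maximal operator of its forward time averages is bounded on $L^2$ by an absolute constant.
\end{enumerate}
Let $\chi_0$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. By (F3) and the linear growth of $\beta$, the compactly supported cutoffs $\psi=\chi_0(n^{-1}\log\varrho)^2$ increase to $1$ as $n\to\infty$ and satisfy, for large $n$,
\begin{equation}\label{e:cut}
|\nabla\psi|^2\le\psi\le1,\qquad|\Delta\psi|\le1,\qquad|\beta||\nabla\psi|\le1 .
\end{equation}

For smooth $u$, put
\[
\Rem_u(x,v)=u(\Exp_xv)-u(x)-\ip{\nabla u(x),v}-\tfrac12\nabla^2u(x)[v,v].
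\]
Suppose $h\Lambda(x_k)\le1$. Then $|v_k|\le h(1+|\xi_k|)$, and Assumption~\ref{a:noise} gives $\E_kv_k=\delta\beta+O(h^3)$ and $\E_kv_k^{\otimes2}=\delta I+O(h^3\Lambda)$. So for smooth Lipschitz $u$, with all functions on the right evaluated at $x_k$,
\begin{equation}\label{e:taylor}
\E_ku(x_{k+1})=u+\delta\cL u+\E_k\Rem_u(x_k,v_k)+O\bigl(h^3(|\nabla u|+\Lambda|\nabla^2u|)\bigr).
\end{equation}

\subsection{Moment bounds}
\begin{lemma}\label{l:mom}
Let Assumptions~\ref{a:geo} and~\ref{a:noise} hold.
\begin{enumerate}
\item[(a)] If $X_0=x_0$ is deterministic, $k\delta\le1$ and $t\le1$, then
\[
\E\bigl(\Lambda(x_k)+\dist(x_k,x_0)\bigr)^{\bar p}\le C\Lambda_0^{\bar p},\qquad
\E\bigl(\Lambda(X_t)+\dist(X_t,x_0)\bigr)^{3}\le C\Lambda_0^3 .
\]
\item[(b)] If Assumption~\ref{a:mix}(i) holds and $\delta\le m/8$, then $V=(1+\dist(\cdot,x^*)^2)^{1/2}$ satisfies
\[
\E_kV(x_{k+1})^{\bar p}\le(1-m\delta/2)V(x_k)^{\bar p}+C\delta .
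\]
In particular $\sup_k\E\Lambda(x_k)^{\bar p}\le CB_0$, because $\Lambda\le V$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $p=\bar p$. Consider $V=(a^2+\dist(\cdot,o)^2)^{1/2}$ with $a\ge1$. Take $z$ as in (F2), and write $V=V(x)$ and $V_+=V(\Exp_xv)$. Then $|V_+-V|\le|v|$ and
\begin{equation}\label{e:V}
V_+-V\le\frac{V_+^2-V^2}{2V}\le-\frac{\ip{v,z}}V+|v|^2 .
\end{equation}
Taylor's formula for the $p$th power gives $V_+^p\le V^p-pV^{p-2}\ip{v,z}+6V^{p-1}|v|^2+3|v|^p$. With $x=x_k$ and $v=v_k$, it follows that
\begin{equation}\label{e:Vp}
\E_kV_+^p\le V^p-p\delta V^{p-2}\ip{\beta,z}+C\delta V^{p-1}
\qquad\text{whenever }h|\beta(x_k)|=O(1).
\end{equation}

(a) Take $o=x_0$ and $a=\Lambda_0$, so that $\Lambda\le2V$. If $h|\beta|\le L_\xi$, then \eqref{e:Vp} and Young's inequality give $\E_kV_+^p\le(1+7\delta)V^p+C\delta$. Otherwise $(\E_k|v|^p)^{1/p}\le2\delta|\beta|\le4\delta V$, so $\E_kV_+^p\le e^{12\delta}V^p$. Iterating proves the first bound.

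By \eqref{e:V}, $\nabla^2V\le2g$ off the cut locus, so $\cL V^3\le7V^3+C$ there. The cut locus contributes a nonpositive term to It\^o's formula for the distance \cite{Ken}. Stopping and Gronwall's inequality give the second bound.

(b) Take $o=x^*$ and $a=1$. At every point we can choose $z$ so that $\ip{\beta,z}\ge mV^2-C$. Along $c(\theta)=\Exp_x(\theta v)$, $0\le\theta\le1$, we have $|c'-\delta\beta(c)|\le\delta|v|+h|\xi_k|$. By \eqref{e:V}, the upper right derivative of $V(c(\theta))$ is at most $-m\delta V(c(\theta))+C\delta+\delta|v|+h|\xi_k|$. Also $V(c(\theta))\ge V-|v|$ and $|v|\le\delta V+h|\xi_k|$. Therefore
\[
V_+\le(1-m\delta+2\delta^2)V+C\delta+3h|\xi_k|,
\]
and so $(\E_kV_+^p)^{1/p}\le(1-\frac34m\delta)V+C_1h$ with $C_1=O(1)$. If $V\ge4C_1/(mh)$, the right side is at most $(1-m\delta/2)V$, as required. Otherwise $h|\beta|\le4C_1/m$, and \eqref{e:Vp} gives $\E_kV_+^p\le(1-2m\delta)V^p+C\delta V^{p-1}$. Young's inequality finishes the proof.
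\end{proof}

\subsection{Fisher information of the diffusion}
Let $\nu_t$ be the density of $X_t$ started from a point. It is smooth and positive for $t>0$, and it solves $\partial_t\nu=\cL^*\nu=\frac12\Delta\nu-\dv(\nu\beta)$. Integrals over $M$ are with respect to volume. The next proof adapts the Bakry--\'Emery computation \cite{BGL} to a nonreversible Lipschitz drift.

\begin{lemma}\label{l:fisher}
For $0<t\le1$ we have $\int|\nabla\nu_t|^2/\nu_t\le C/t$.
\end{lemma}
\begin{proof}
Put $\ell=\log\nu$ and $\Phi=\nu|\nabla\ell|^2$. Bochner's formula gives
\[
(\partial_t-\cL^*)\Phi=-\nu\bigl(|\nabla^2\ell|^2+\Ric(\nabla\ell,\nabla\ell)+2\ip{\nabla_{\nabla\ell}\beta,\nabla\ell}+2\ip{\nabla\ell,\nabla\dv\beta}\bigr).
\]
With $\psi$ as in \eqref{e:cut}, let $I=\int\psi^2\Phi$, $I_1=\int\psi\Phi$ and $D^2=\int\psi^2\nu|\nabla^2\ell|^2$. Two integrations by parts give
\[
I\le I_1=-\int\psi\nu\Delta\ell+\int\nu\Delta\psi\le\sqrt d\,D+1 .
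\]
Multiply the equation for $\Phi$ by $\psi^2$ and integrate. We have $|\cL\psi^2|\le C\psi$. The last term of the equation contributes $2\int\dv\beta\,\dv(\psi^2\nu\nabla\ell)$, which is at most $2d(\sqrt d\,D+I+2\sqrt I)$. Hence
\[
I'\le-D^2+C(1+D+I_1)\le-\tfrac12D^2+C\le-\frac{I^2}{4d}+C_2,\qquad C_2=O(1).
\]
If $I(t)^2>8dC_2$, then the same holds at all earlier times, and $(1/I)'\ge1/(8d)$ on $(0,t]$. So $I(t)\le8d/t+\sqrt{8dC_2}$ in all cases. Now let $\psi\uparrow1$.
\end{proof}

\section{Regularity of the Semigroup under Bounded Curvature}
\subsection{Radial frame computations}
Fix $x$ and identify $T_xM$ with $\mathbb R^d$. Let $\Gamma_v$ be parallel transport along $\theta\mapsto\Exp_x(\theta v)$, $\theta\in[0,1]$. For a tensor field $T$, put $\hat T(v)=\Gamma_v^{-1}T(\Exp_xv)$. The symbols $\partial$ and $\Delta_0$ denote the Euclidean derivative and Laplacian in $v$. Repeated coordinate indices are summed.

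\begin{lemma}\label{l:chart}
Let $T$ be a smooth function or vector field. On $\{|v|\le1\}$,
\begin{align}
\partial\hat T&=\widehat{\nabla T}+O\bigl(|v||\hat T|+|v|^2|\widehat{\nabla T}|\bigr),\label{e:chart1}\\
\cJ\,\widehat{\Delta T}&=\Delta_0\hat T+\partial_iE_i+E_0,\label{e:chart2}
\end{align}
where $\cJ=1+O(|v|^2)$ does not depend on $T$, $E_0=O(|v||\widehat{\nabla T}|)$, and $E_i=O(|v||\hat T|+|v|^2|\widehat{\nabla T}|)$ for $i\ge1$. Moreover, if $|z|+|v|\le1$ and $y=\Exp_xz$, then
\begin{equation}\label{e:chart3}
\dist\bigl(\Exp_x(z+v),\Exp_y(\Gamma_zv)\bigr)\le C(|z|+|v|)^3 .
\end{equation}
\end{lemma}
\begin{proof}
Let $J(v)=\Gamma_v^{-1}D\Exp_x(v)$ and $a=\sqrt{L_R}|v|$. The Jacobi equation gives
\[
\|J-I\|_{\rm op}\le\frac{\sinh a}a-1\le\frac{|v|^2}{5d}.
\]
So $\Exp_x$ is a local diffeomorphism on the unit ball. We work on this ball with the pulled-back metric, so injectivity is not needed. The volume density is $\cJ=\det J=1+O(|v|^2)$.

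The radially parallel orthonormal frame is $e_j=(J^{-1})_{ij}\partial_i$. Its covariant derivative is the integral along the ray $\gamma$ of $R(\gamma',Y)e_j$, where $Y$ is the relevant Jacobi field. Thus $\nabla e_j=O(|v|)$, and $e_j(\hat T)=(\widehat{\nabla T})_j+O(|v||\hat T|)$ for tensors of rank at most two. This gives \eqref{e:chart1}.

Applying the same identity to $\nabla T$ and taking the trace gives $\widehat{\Delta T}=e_j\bigl((\widehat{\nabla T})_j\bigr)+O(|v||\widehat{\nabla T}|)$. For a scalar function $b$,
\[
\cJ e_j(b)=\partial_i\bigl(\cJ(J^{-1})_{ij}b\bigr)-\cJ b\dv e_j .
\]
Hence \eqref{e:chart2} holds with $E_i=\cJ(J^{-1})_{ij}(\widehat{\nabla T})_j-\partial_i\hat T$.

For \eqref{e:chart3}, put $\rho=|z|+|v|$. Lift $\theta\mapsto\Exp_y(\theta\Gamma_zv)$ to a curve $c$ in $T_xM$ with $c(0)=z$. By the Gauss lemma, $|c|\le\rho$. The components of $c'$ in the frame $(e_j)$ start at $v$ and have derivative $O(\rho|v|^2)$. So $c'=v+O(\rho^3)$ and $c(1)=z+v+O(\rho^3)$. Finally, $\Exp_x$ is $2$-Lipschitz on the unit ball.
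\end{proof}

\subsection{Derivatives of order at most two}
Let $\cQ_r(t,x)=[t-r^2,t]\times\bar B(x,r)$.

\begin{lemma}\label{l:interior}
Let $r\le1$. Let $T$ be a smooth time-dependent function or vector field near $\cQ_r(t,x)$, and suppose that $Z=(\partial_t-\frac12\Delta)T$ satisfies $|Z|\le r^{-1}|\nabla T|+r^{-2}|T|$ on $\cQ_r(t,x)$. Then
\[
|\nabla T(t,x)|\le Cr^{-1}\sup_{\cQ_r(t,x)}|T| .
\]
\end{lemma}
\begin{proof}
Let $\rho\le r$, and let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma I)$. Put $\zeta=\chi_0(\sigma/\rho^2)\chi_0(|v|^2/\rho^2)$ and $\Psi=\zeta\,\partial_j\gamma_\sigma$. We have $|\partial\zeta|\le C|v|/\rho^2$ and $|\partial_\sigma\zeta|+|\Delta_0\zeta|\le C/\rho^2$. Gaussian moments therefore give, for $\sigma\le\rho^2$,
\[
\int\Bigl(|\Psi|+|v||\partial\Psi|+|v|^2|\partial_\sigma\Psi|+\rho^2\bigl|(\partial_\sigma-\tfrac12\Delta_0)\Psi\bigr|\Bigr)dv\le C\sigma^{-1/2}.
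\]
Evaluate $T$ at time $t-\sigma$. By \eqref{e:chart2},
\[
-\frac d{d\sigma}\int\Psi\cJ\hat T\,dv=\int\Bigl(\Psi(\cJ\hat Z+\tfrac12E_0)-\tfrac12\partial_i\Psi\,E_i-\hat T\,(\partial_\sigma-\tfrac12\Delta_0)\Psi-(\cJ-1)\hat T\,\partial_\sigma\Psi\Bigr)dv .
\]
The integral on the left vanishes at $\sigma=\rho^2$ and tends to $-\nabla_jT(t,x)$ as $\sigma\to0$. Integrating in $\sigma$ yields
\begin{equation}\label{e:interp}
|\nabla T(t,x)|\le C\sup_{\cQ_\rho(t,x)}\Bigl(\frac{|T|}\rho+\rho|Z|+\rho^2|\nabla T|\Bigr)
\le C_3\sup_{\cQ_\rho(t,x)}\Bigl(\frac{|T|}\rho+\frac\rho r|\nabla T|\Bigr)
\end{equation}
with $1\le C_3=O(1)$. The same holds for every cylinder contained in $\cQ_r(t,x)$.

On $\cQ_r(t,x)$ let $b(s,y)=r-\max\{\dist(x,y),\sqrt{t-s}\}$, and put $\Sigma=\sup b|\nabla T|<\infty$. Apply \eqref{e:interp} at $(s,y)$ with $\rho=b(s,y)/(4C_3)$. On that cylinder $b\ge b(s,y)/2$, so we obtain $\Sigma\le4C_3^2\sup|T|+\Sigma/2$. Since $b(t,x)=r$, the claim follows.
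\end{proof}

\begin{lemma}\label{l:derivs}
Let $f$ be bounded and $1$-Lipschitz, and let $u_t=P_tf$. For $0<t\le2$,
\[
|\nabla u|\le C,\qquad|\nabla^2u|+|\partial_tu|\le C\lambda_t,\qquad|\nabla\partial_tu|\le C\lambda_t^2,\qquad|\nabla^2\partial_tu|+|\partial_t^2u|\le C\lambda_t^3 .
\]
In particular,
\begin{equation}\label{e:time}
|u_t-u_s|\le Ch\Lambda\qquad\text{for }s,t\in[0,2]\text{ with }|t-s|\le\delta .
\end{equation}
\end{lemma}
\begin{proof}
The first bound is (F1). Let $r=1/(2\lambda_t(x))$. On $\cQ_r(t,x)$ the time is at least $3t/4$, and $|\beta|\le\lambda\le1/r$. So if $\partial_tz=\cL z$, then by (F1) Lemma~\ref{l:interior} applies both to $z$ and to $\nabla z$. Thus $|z|\le C\lambda^j$ implies $|\nabla z|\le C\lambda^{j+1}$, and $|\nabla z|\le C\lambda^j$ implies $|\nabla^2z|+|\partial_tz|\le C\lambda^{j+1}$. Apply this to $z=u$ and then to $z=\partial_tu$.
\end{proof}

\subsection{The third-order expansion}
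For $\rho\in(0,1]$, let $\varphi_\rho$ be the probability density on $\mathbb R^d$ proportional to $(1-|v|^2/\rho^2)_+^3$. Since $\int(1-|v|^2)_+^{j-1}=(1+\frac d{2j})\int(1-|v|^2)_+^j$ for $j=2,3$, we have $\int|\partial^l\varphi_\rho|\le C\rho^{-l}$ for $l\le2$. Write $-\partial\varphi_\rho(v)=\omega_\rho(v)\,v$. Then $\omega_\rho\ge0$ is radial and $\int\omega_\rho|v|^2=d$. For smooth $u$, define the symmetric $3$-tensor field
\begin{equation}\label{e:A}
A_\rho[u](x)=\Sym\int_{T_xM}\omega_\rho(v)\;v\otimes\widehat{\nabla^2u}(v)\,dv .
\end{equation}
It is linear in $u$. Fix $\eta\in(0,\frac14]$; our choice will depend only on $p$, and $C$ may depend on it. Put
\[
G_{t,\rho}=\Lambda\lambda_t+\lambda_t^2(\lambda_t\rho)^\eta,\qquad g_\rho(t)=t^{-1/2}+\rho^\eta t^{-1-\eta/2}.
\]
Then, for $t\le2$,
\begin{equation}\label{e:G}
G_{t,\rho}\le C\Lambda^{9/4}g_\rho(t),\qquad\int_{\rho^2}^1g_\rho(t)\,dt\le C,\qquad\delta\sum_{1\le j\le1/\delta}g_h(j\delta)\le C .
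\end{equation}

\begin{lemma}\label{l:cubic}
Let $u=u_t$ be as in Lemma~\ref{l:derivs}. Write $\lambda=\lambda_t$, $G=G_{t,\rho}$ and $A=A_\rho[u]$, evaluated at $x$ unless stated otherwise. For all $x,y\in M$ and $v\in T_xM$:
\begin{enumerate}
\item[(a)] $|\Rem_u(x,v)|\le C\lambda|v|^2$ and $|\Rem_u(x,v)|\le C|v|^3\bigl(\lambda^2+\Lambda\lambda\log_+\frac1{\lambda|v|}\bigr)$;
\item[(b)] $|A|\le C\lambda/\rho$ and $|A|\le CG\,(\lambda\rho)^{-\eta}$;
\item[(c)] $\bigl|\Rem_u(x,v)-\frac16A[v,v,v]\bigr|\le CG\rho^3(1+|v|/\rho)^{3+\eta}$;
\item[(d)] $|A(x)-\Gamma A(y)|\le C\,(G(x)+G(y))\,(1+\dist(x,y)/\rho)^\eta$, where $\Gamma$ is transport along any minimizing geodesic from $y$ to $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $x$ and put $w=\nabla u$. For $j\ge0$ define
\[
r_j=\frac{2^{-j}}{2\lambda},\qquad\mathbb B_j=\{|v|\le r_j\},\qquad a_j=\Lambda\lambda+\lambda^2(\lambda r_j)^{1/2}.
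\]
The $a_j$ decrease, and $a_{j+1}/r_{j+1}\ge\sqrt2\,a_j/r_j$.

\emph{Step 1: a flat equation.}
Let $F=2\nabla\partial_tu(x)=O(\lambda^2)$. By (F1) and Lemma~\ref{l:derivs}, on $\mathbb B_0$ we have
\[
\cJ\widehat{\Delta w}=F+O(\Lambda\lambda+\lambda^3|v|).
\]
The terms in \eqref{e:chart2} for $T=w$ satisfy $E_0=O(1)$ and $E_i=O(|v|)$ on $\mathbb B_0$. Put
\[
\phi(v)=\hat w(v)-w(x)-\nabla_vw(x)-\frac{|v|^2}{2d}F .
\]
Then $\phi=O(1)$ on $\mathbb B_0$, and $\phi(0)=0$ and $\partial\phi(0)=0$. By \eqref{e:chart2}, $\Delta_0\phi=-\partial_iE_i+O(\Lambda\lambda+\lambda^3|v|)$. We write the last term as $\partial_1$ of its integral from $0$ in the variable $v_1$. This gives $\Delta_0\phi=\partial_i\tilde E_i$, where $|\tilde E|\le Cr_ja_j$ on $\mathbb B_j$ for every $j$.

\emph{Step 2: harmonic approximation.}
Let $\mathcal K$ be the fundamental solution of $\Delta_0$, so that $\int_{|v|\le s}|\partial\mathcal K|=s$. The function $H_j=\phi-\partial_i\mathcal K*(\tilde E_i\mathbf 1_{\mathbb B_j})$ is harmonic inside $\mathbb B_j$, and
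\begin{equation}\label{e:harm}
|\phi-H_j|\le Cr_j^2a_j\qquad\text{on }\mathbb B_j .
\end{equation}
We use the interior estimates for harmonic functions, whose constant for derivatives of order $l$ is $(dl)^l$ \cite[Theorem~2.10]{GT}. For $l\le3$ they give
\[
|\partial^lH_0|\le C\lambda^l\ \text{ on }\mathbb B_1,\qquad|\partial^l(H_{j+1}-H_j)|\le Cr_j^{2-l}a_j\ \text{ on }\mathbb B_{j+2}.
\]
Summing the case $l=3$ over the indices below $j$ gives $|\partial^3H_j|\le Ca_j/r_j$ on $\mathbb B_{j+1}$. Since $\phi$ is smooth and vanishes to second order at $0$, \eqref{e:harm} implies $\partial H_j(0)\to0$ as $j\to\infty$. Summing the case $l=1$ over the indices from $j$ onward thus gives $|\partial H_j(0)|\le Cr_ja_j$. Also $|H_j(0)|\le Cr_j^2a_j$.

Put $Q_j=\partial^2H_j(0)+\frac1dI\otimes F$. Taylor's formula for $H_j$ gives
\begin{equation}\label{e:quad}
\bigl|\hat w(v)-w(x)-\nabla_vw(x)-\tfrac12Q_j[v,v]\bigr|\le Cr_j^2a_j\qquad\text{on }\mathbb B_{j+1}.
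\end{equation}
Since $\frac d{d\theta}u(\Exp_x\theta v)=\ip{\hat w(\theta v),v}$, we conclude that
\begin{equation}\label{e:cub}
\bigl|\Rem_u(x,v)-\tfrac16Q_j[v,v,v]\bigr|\le Cr_j^3a_j\ \text{ on }\mathbb B_{j+1},\qquad|Q_0|\le C\lambda^2,\qquad|Q_{j+1}-Q_j|\le Ca_j .
\end{equation}

\emph{Step 3: proof of (a).}
The first bound follows from the Hessian bound if $|v|\le1$, and from the gradient bound and the Hessian bound at $x$ if $|v|>1$. It implies the second bound when $|v|>r_1$. Otherwise choose $j$ with $r_{j+2}<|v|\le r_{j+1}$, and use \eqref{e:cub} together with $|Q_j|\le C(\lambda^2+j\Lambda\lambda)$.

\emph{Step 4: proof of (b) and (c).}
The bound $|A|\le C\lambda/\rho$ is immediate from \eqref{e:A}. Suppose first that $\rho>r_1$. Then $\lambda/\rho\le4\lambda^2\le CG$ and $\lambda^2\le G(\lambda\rho)^{-\eta}$. Both (b) and (c) follow from these and from the first bound in (a).

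Now let $r_{n+2}<\rho\le r_{n+1}$ with $n\ge0$. By \eqref{e:chart1}, $\widehat{\nabla w}=\partial\hat w+O(\rho)$ for $|v|\le\rho$. Integrating by parts in \eqref{e:A} and using \eqref{e:quad}, we get
\[
A=\Sym\int\partial^2\varphi_\rho\otimes\hat w\,dv+O(1)=\Sym Q_n+O(a_n).
\]
For $j\le n$ we have $a_j\le G(r_j/\rho)^\eta$. Summing a geometric series gives
\[
|A-\Sym Q_j|\le CG(r_j/\rho)^\eta\qquad(j\le n).
\]
The case $j=0$ proves (b). If $|v|\le r_1$, choose $j\le n$ with $r_{j+2}<\max\{\rho,|v|\}\le r_{j+1}$; then \eqref{e:cub} proves (c). If $|v|>r_1$, then (a) and (b) bound both terms in (c) by $CG(\lambda\rho)^{-\eta}|v|^3\le CG(|v|/\rho)^\eta|v|^3$.

\emph{Step 5: proof of (d).}
Let $y=\Exp_xz$ along the given geodesic, and put $s=\max\{\rho,|z|\}$. If $s>1/4$, then (d) follows from (b) and $\lambda\ge1$. Otherwise fix a unit vector $e\in T_xM$. Take the third differences, over $\theta=0,1,2,3$, of
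\[
u(\Exp_x(z+\theta se))\qquad\text{and}\qquad u(\Exp_y(\theta s\Gamma_ze)).
\]
Third differences annihilate quadratic polynomials. So by (c) these two differences equal $s^3A(x)[e,e,e]$ and $s^3(\Gamma A(y))[e,e,e]$, up to errors $O\bigl((G(x)+G(y))s^3(s/\rho)^\eta\bigr)$. By \eqref{e:chart3} and $|\nabla u|\le C$, they differ by $O(s^3)$. Since $G\ge1$, polarization gives (d).
\end{proof}

The next lemma integrates $A_\rho$ by parts against the law of the diffusion.
\begin{lemma}\label{l:ibp}
Let $S$ be as in Assumption~\ref{a:skew}, let $X_0=x_0$ be deterministic, and let $s,t,\rho\in(0,1]$. Then
\[
\bigl|\E\ip{S,A_\rho[u_t]}(X_s)\bigr|\le C\Lambda_0(st)^{-1/2}.
\]
\end{lemma}
\begin{proof}
Put $Y=\nu_sS$ and $B=\nabla^2u_t$. The function $\omega_\rho(v)\ip{Y(x),v\otimes B(x)}$ is integrable on $TM$ by Lemma~\ref{l:mom}(a), and it is odd in $v$. By (F4), its composition with the time-one geodesic flow also has integral zero. That composition is $\omega_\rho(v)\ip{\hat Y(v),v\otimes\hat B(v)}$. Hence
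\[
\int_M\ip{Y,A_\rho[u_t]}=\int_{TM}\omega_\rho(v)\ip{Y(x)-\hat Y(v),v\otimes\hat B(v)} .
\]
The integrand on the right is bounded by
\[
C\omega_\rho(v)|v|^2\int_0^1\bigl[\lambda_t(\nu_s+|\nabla\nu_s|)\bigr](\Exp_x\theta v)\,d\theta .
\]
By (F4) again, the integral is at most $C\int_M\lambda_t(\nu_s+|\nabla\nu_s|)$ in absolute value. Now apply Cauchy--Schwarz, Lemma~\ref{l:mom}(a) and Lemma~\ref{l:fisher}.
\end{proof}

\section{Proof of Lemma~\ref{l:short}}\label{s:short}
Let $W_k=W_1(\mu_k,\mu_0P_{k\delta})$ and $W^*=\max_{k\delta\le1}W_k$. This is finite by Lemma~\ref{l:mom}(a). By Kantorovich duality it suffices to test against bounded $1$-Lipschitz functions $f$. Put $u_t=P_tf$, $t_k=(K-k)\delta$ and
\[
D_k=\E_ku_{t_k}(x_{k+1})-u_{t_k+\delta}(x_k),\qquad0\le k<K .
\]
The sum of the $\E D_k$ telescopes to $\E u_\delta(x_K)-u_{(K+1)\delta}(x_0)$. By \eqref{e:time} and Lemma~\ref{l:mom}(a),
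\begin{equation}\label{e:tele}
\E f(x_K)-P_{K\delta}f(x_0)=\sum_{k<K}\E D_k+O(h\Lambda_0).
\end{equation}

Write $\Lambda=\Lambda(x_k)$ and $\lambda=\lambda_{t_k}(x_k)$. If $h\Lambda\le1$, then $h\lambda\le2$, and \eqref{e:taylor} and Lemma~\ref{l:derivs} give
\begin{equation}\label{e:good}
D_k=\E_k\Rem_{u_{t_k}}(x_k,v_k)+O(h^3\Lambda\lambda+h^4\lambda^3).
\end{equation}
If $h\Lambda>1$, then $h\lambda>1$, and the bounds on $\nabla u$ and $\partial_tu$ give
\begin{equation}\label{e:bad}
|D_k|\le C(\E_k|v_k|+\delta\lambda)\le Ch^2\lambda .
\end{equation}

\emph{Case $2<p<3$.}
Lemma~\ref{l:cubic}(a) implies $|\Rem_u(x,v)|\le C\lambda^{p-1}|v|^p$. Hence $|D_k|\le Ch^p\lambda^{p-1}$ in both regimes. Since $\delta\sum_kt_k^{-(p-1)/2}\le C$, Lemma~\ref{l:mom}(a) bounds \eqref{e:tele} by $C\Lambda_0^{p-1}h^{p-2}$.

\emph{Case $p=3$.}
We have $|v|^3\log_+(1/|v|)\le|v|^3\log(1/h)+h^3$. So in both regimes,
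\[
|D_k|\le Ch^3\bigl(\lambda^2+\Lambda\lambda\log(1/h)\bigr).
\]
Summing bounds \eqref{e:tele} by $C\Lambda_0^2h\log(e/\delta)$.

\emph{Case $p>3$ with Assumption~\ref{a:skew}.}
Take $\eta=\min\{p-3,\frac14\}$. Put $G_k=G_{t_k,h}$ and $b_k=\ip{S,A_h[u_{t_k}]}$. We claim that
\begin{equation}\label{e:one}
\bigl|D_k-\tfrac16h^3b_k(x_k)\bigr|\le Ch^3G_k(x_k).
\end{equation}
If $h\Lambda>1$, both terms on the left are $O(h^2\lambda)$ by \eqref{e:bad} and Lemma~\ref{l:cubic}(b), and $h^2\lambda\le h^3G_k$.

If $h\Lambda\le1$, the error term in \eqref{e:good} is $O(h^3G_k)$. Since $3+\eta\le p$, Lemma~\ref{l:cubic}(c) lets us replace $\E_k\Rem$ by $\frac16\ip{A_h,\E_kv_k^{\otimes3}}$ at the same cost. Finally $\E_kv_k^{\otimes3}=h^3S(x_k)+O(h^4\Lambda)$, and $h\Lambda|A_h|\le CG_k$ by Lemma~\ref{l:cubic}(b). This proves \eqref{e:one}.

Next, $|S(x)-\Gamma S(y)|\le C\min\{1,\dist(x,y)\}\le C\dist(x,y)^\eta$. So Lemma~\ref{l:cubic}(b),(d) give
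\[
|b_k(x)-b_k(y)|\le C\,(G_k(x)+G_k(y))\,(1+\dist(x,y)/h)^{1/4}.
\]
Couple $x_k$ and $X_{k\delta}$ optimally. Apply H\"older's inequality with exponents $4/3$ and $4$, then \eqref{e:G} and the third-moment bounds of Lemma~\ref{l:mom}(a). This yields
\[
|\E b_k(x_k)|\le|\E b_k(X_{k\delta})|+C\Lambda_0^{9/4}g_h(t_k)(1+W^*/h)^{1/4}.
\]
We have $\delta|b_0(x_0)|\le Ch\lambda_{t_0}(x_0)\le C\Lambda_0$. For the other indices, Lemma~\ref{l:ibp} gives
\[
\delta\sum_{k=1}^{K-1}|\E b_k(X_{k\delta})|\le C\Lambda_0\sum_{k=1}^{K-1}\frac1{\sqrt{k(K-k)}}\le C\Lambda_0 .
\]
Insert these bounds and \eqref{e:one} into \eqref{e:tele}, and sum using \eqref{e:G}. Taking the supremum over $f$ and $K$, we obtain
\[
1+W^*/h\le C\Lambda_0^{9/4}(1+W^*/h)^{1/4}.
\]
Therefore $W^*\le C\Lambda_0^3h$. \qed

\section{Proof of Lemma~\ref{l:avg}}\label{s:avg}
Take $\eta=\frac14$, and keep the notation $W_k$. Put $\tau=N\delta\le1$, $k(s)=\lfloor s/\delta\rfloor$ and $\overline W=\delta\sum_{k<N}W_k$. Let $f_0,\dots,f_{N-1}$ be bounded and $1$-Lipschitz, and let $\epsilon\in(0,1]$. Define
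\[
F_s=P_\epsilon f_{k(s)},\qquad U_s=\int_s^\tau P_{r-s}F_r\,dr,\qquad A^*_s(x)=\sup_{h\le\rho\le1}|A_\rho[U_s](x)| .
\]
The only role of $\epsilon$ is to make $U$ smooth on each $[k\delta,(k+1)\delta]\times M$, with spatial derivatives continuous in $s$. Each $F_s$ is $C$-Lipschitz. By Lemma~\ref{l:derivs},
\begin{equation}\label{e:U}
\partial_sU+\cL U=-F,\qquad U_\tau=0,\qquad|\nabla U|\le C,\qquad|\nabla^2U|\le C\Lambda .
\end{equation}

\emph{Step 1: pointwise bounds.}
Fix $\rho\in[h,1]$, and split the integral defining $U_s$ at $r-s=\rho^2$. On the part $r-s\ge\rho^2$, use Lemma~\ref{l:cubic}(c),(d) and \eqref{e:G}. On the other part, use the first bounds in Lemma~\ref{l:cubic}(a),(b) together with $\int_0^{\rho^2}\lambda_t\,dt\le C\Lambda\rho$. We get
\[
\bigl|\Rem_{U_s}(x,v)-\tfrac16A_\rho[U_s][v,v,v]\bigr|\le C\Lambda^{9/4}\rho^3\qquad\text{for }|v|\le\rho,
\]
and, after taking the supremum over $\rho$,
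\begin{equation}\label{e:Astar}
A^*_s(x)\le A^*_s(y)+C\bigl(\Lambda(x)^{9/4}+\Lambda(y)^{9/4}\bigr)(1+\dist(x,y)/h)^{1/4}.
\end{equation}
Choose $\rho=\max\{h,|v|\}$ if $|v|\le1$, and use \eqref{e:U} if $|v|>1$. Then for every $v$,
\begin{equation}\label{e:RemU}
|\Rem_{U_s}(x,v)|\le C(h+|v|)^3\bigl(\Lambda^{9/4}+A^*_s\bigr)(x).
\end{equation}

We also need continuity in time. For $s\le s'\le\min\{s+\delta,\tau\}$,
\[
U_s-U_{s'}=\int_s^{s'}P_{r-s}F_r\,dr+\int_{s'}^\tau\int_{r-s'}^{r-s}\partial_tP_tF_r\,dt\,dr .
\]
Since $\int_0^1\int_r^{r+\delta}t^{-3/2}\,dt\,dr\le Ch$, Lemma~\ref{l:derivs} gives
\[
|\nabla(U_s-U_{s'})|\le C(h+\delta\Lambda^2),\qquad|\nabla^2(U_s-U_{s'})|\le C(h+\delta\Lambda^3).
\]
So at points where $h\Lambda\le1$,
\begin{equation}\label{e:Utime}
|\cL U_s-\cL U_{s'}|\le Ch\Lambda^2,\qquad|A^*_s-A^*_{s'}|\le C\Lambda^2 .
\end{equation}

\emph{Step 2: telescoping.}
Let $k=k(s)$ and $s'=(k+1)\delta$. We claim that
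\[
\bigl|\E_kU_{s'}(x_{k+1})-U_{s'}(x_k)-\delta\cL U_s(x_k)\bigr|\le Ch^3\bigl(\Lambda^{9/4}+A^*_s\bigr)(x_k).
\]
If $h\Lambda(x_k)\le1$, this follows from \eqref{e:taylor}, \eqref{e:RemU} and \eqref{e:Utime}, using only three moments of $\xi_k$. Otherwise \eqref{e:U} bounds the left side by $C(h+\delta\Lambda)\le Ch^3\Lambda^2$.

Average the claim over $s\in[k\delta,s')$ and use $U_{s'}-U_{k\delta}=-\int_{k\delta}^{s'}(\cL U_s+F_s)\,ds$. Then take expectations and sum over $k$. Since $U_0(x_0)=\int_0^\tau\E F_s(X_s)\,ds$, we obtain
\begin{equation}\label{e:dual}
\Bigl|\int_0^\tau\bigl(\E F_s(x_{k(s)})-\E F_s(X_s)\bigr)ds\Bigr|\le Ch\int_0^\tau\E\bigl(\Lambda^{9/4}+A^*_s\bigr)(x_{k(s)})\,ds .
\end{equation}

\emph{Step 3: an energy estimate.}
Let $\|\cdot\|$ be the norm of $L^2(M)$, and let $\psi$ be a cutoff as in \eqref{e:cut}. Put
\[
w=\nabla U_s,\qquad\chi=\psi/\Lambda,\qquad\phi=\chi\sqrt{\nu_s},\qquad D(s)=\|\phi\nabla^2w\|,\qquad b(s)=\Lambda_0+s^{-1/2}.
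\]
Then $|\nabla\chi|\le2/\Lambda$. By Lemmas~\ref{l:mom}(a) and~\ref{l:fisher},
\begin{equation}\label{e:b}
\|\Lambda\sqrt{\nu_s}\|+\|\nabla\sqrt{\nu_s}\|+\|\Lambda^2\phi\|+\|\Lambda\nabla\phi\|\le Cb .
\end{equation}

Let $Z_i=\ip{\nabla_jw,\nabla_j\nabla_iw}-\ip{\nabla_iw,\Delta w}$. Its divergence is
\[
\dv Z=\ip{\nabla_i\nabla_jw,\nabla_j\nabla_iw}-|\Delta w|^2+\ip{\nabla_jw,[\nabla_i,\nabla_j]\nabla_iw}.
\]
By the Ricci identities, which involve no derivative of $R$,
\[
|\nabla^2w|^2=|\Delta w|^2+\dv Z+O\bigl(|\nabla w|^2+|w||\nabla^2w|\bigr).
\]
Integrate against $\phi^2$, and use $|Z|\le C\Lambda|\nabla^2w|$ and \eqref{e:b}. This gives
\begin{equation}\label{e:CZ}
D^2\le\|\phi\Delta w\|^2+Cb(D+b).
\end{equation}

The energy $\mathcal E(s)=\int\phi^2|\nabla w|^2$ is continuous and piecewise smooth on $(0,\tau]$, and $0\le\mathcal E\le C$ by \eqref{e:U}. Integration by parts gives
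\[
\mathcal E'=\int\bigl\langle\nu_s\beta-\tfrac12\nabla\nu_s,\nabla(\chi^2|\nabla w|^2)\bigr\rangle-2\int\bigl\langle\partial_sw,\ \phi^2\Delta w+2\phi\nabla_{\nabla\phi}w\bigr\rangle .
\]
We have $|\nabla(\chi^2|\nabla w|^2)|\le C(1+\chi|\nabla^2w|)$, so the first integral is $O(b(1+D))$. By (F1) and \eqref{e:U}, $\partial_sw=-\frac12\Delta w+O(\Lambda^2)$. So the second term equals $\|\phi\Delta w\|^2+O(b(D+b))$. Together with \eqref{e:CZ} and Young's inequality, this gives
\[
D^2\le2\mathcal E'+Cb^2 .
\]
Hence $\int_{\sigma/2}^\sigma D^2\,ds\le C\Lambda_0^2$ for every $\sigma\le\tau$, and so $\int_{\sigma/2}^\sigma D\,ds\le C\Lambda_0\sqrt\sigma$. Summing over dyadic intervals,
\begin{equation}\label{e:D}
\int_0^\tau(D+b)\,ds\le C\Lambda_0 .
\end{equation}

\emph{Step 4: the maximal function.}
Let $B=\nabla w$. For $|v|\le1$ and $y=\Exp_xv$,
\[
\phi(x)|\hat B(v)-B(x)|\le|\phi(y)\hat B(v)-\phi(x)B(x)|+|\phi(y)-\phi(x)||B(y)|\le\int_0^{|v|}H\Bigl(\Exp_x\frac{\theta v}{|v|}\Bigr)d\theta,
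\]
where $H=\phi|\nabla B|+C\Lambda|\nabla\phi|$. For a unit vector $e\in T_xM$, put
\[
H^*(x,e)=\sup_{\sigma>0}\frac1\sigma\int_0^\sigma H(\Exp_x\theta e)\,d\theta .
\]
Since $\int\omega_\rho(v)v\,dv=0$, we may subtract $B(x)$ inside \eqref{e:A}. It follows that $\phi(x)A^*_s(x)$ is at most $d$ times the average of $H^*(x,e)$ over $e$. By (F4),
\[
\|\phi A^*_s\|\le C\|H\|\le C(D+b).
\]
Thus $\int\psi A^*_s\nu_s\le\|\phi A^*_s\|\,\|\Lambda\sqrt{\nu_s}\|\le C\Lambda_0(D+b)$. Integrate in $s$ using \eqref{e:D}, and then let $\psi\uparrow1$:
\begin{equation}\label{e:max}
\int_0^\tau\E A^*_s(X_s)\,ds\le C\Lambda_0^2 .
\end{equation}

\emph{Step 5: closing the estimate.}
By \eqref{e:time}, the laws of $X_s$ and $X_{k(s)\delta}$ are within $Ch\Lambda_0$ in $W_1$. Couple $x_{k(s)}$ and $X_s$ optimally. Then \eqref{e:Astar}, H\"older's inequality and Lemma~\ref{l:mom}(a) give
\[
\E A^*_s(x_{k(s)})\le\E A^*_s(X_s)+C\Lambda_0^{9/4}\bigl(\Lambda_0+W_{k(s)}/h\bigr)^{1/4}.
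\]
By \eqref{e:max} and Jensen's inequality, the right side of \eqref{e:dual} is at most $Ch\Lambda_0^{9/4}(\Lambda_0+\overline W/h)^{1/4}$. On the left side, replace $X_s$ by $X_{k(s)\delta}$ at cost $Ch\Lambda_0$, let $\epsilon\to0$, and take the supremum over $f_0,\dots,f_{N-1}$. We obtain
\[
\Lambda_0+\overline W/h\le C\Lambda_0^{9/4}\bigl(\Lambda_0+\overline W/h\bigr)^{1/4}.
\]
Since $\overline W$ is finite, $\overline W\le C\Lambda_0^3h$. \qed

\section{Proofs of Theorems~\ref{t:1} and~\ref{t:2} and Corollary~\ref{c:inv}}\label{s:long}
Let $N=\lfloor1/\delta\rfloor\ge8$, and put $e(j,k)=W_1(\mu_k,\mu_jP_{(k-j)\delta})$ for $j\le k$. Conditionally on the history up to step $j$, the shifted walk starts at a deterministic point and satisfies the same noise assumptions. By convexity of $W_1$ and Lemma~\ref{l:mom}(b), Lemma~\ref{l:short} gives
\begin{equation}\label{e:block1}
e(j,k)\le CB_0\,\varepsilon(\delta)\qquad\text{for }0\le k-j\le N .
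\end{equation}
In the same way, for $p=3$, Lemma~\ref{l:avg} gives
\begin{equation}\label{e:block2}
\sum_{k=j}^{j+N-1}e(j,k)\le CNB_0h .
\end{equation}

Let $0=j_0<j_1<\cdots$ have gaps in $[N/2,N]$, so that each gap lasts a time at least $1/4$. For $j_i\le k<j_{i+1}$, the triangle inequality and Assumption~\ref{a:mix}(ii) give
\begin{equation}\label{e:chain}
e(0,k)\le e(j_i,k)+\sum_{l=1}^i\Theta e^{-\alpha(k-j_l)\delta}e(j_{l-1},j_l)
\le e(j_i,k)+\Theta\Bigl(1+\frac4\alpha\Bigr)\sup_le(j_{l-1},j_l).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:1}]
Take $j_i=iN$ in \eqref{e:chain} and use \eqref{e:block1}. Then add $W_1(\mu_0P_{K\delta},\mu'P_{K\delta})\le\Theta e^{-\alpha K\delta}W_1(\mu_0,\mu')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
There are at least $N/3$ integers in $[j_i+N/2,j_i+N)$. By \eqref{e:block2}, we can choose $j_{i+1}$ among them so that $e(j_i,j_{i+1})\le CB_0h$. A window of $n\ge N$ consecutive indices meets at most $4n/N$ of the blocks $[j_i,j_{i+1})$. Sum \eqref{e:chain} over the window, and apply \eqref{e:block2} on each block.
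\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:inv}]
The first claim follows from Theorem~\ref{t:2}, convexity of $W_1$ and Assumption~\ref{a:mix}(ii).

For the second, let $V$ be as in Lemma~\ref{l:mom}(b). That lemma, invariance and Jensen's inequality give, for all $a>0$ and $k\ge0$,
\[
\int\min\{V^3,a\}\,d\pi_\delta\le\int\min\bigl\{(1-m\delta/2)^kV^3+C,\ a\bigr\}\,d\pi_\delta .
\]
Letting $k\to\infty$ and then $a\to\infty$ shows that $\int V^3d\pi_\delta\le C$. Now take $\mu_0=\pi_\delta$ in the first claim and let $K\to\infty$.
\end{proof}

\begin{remark}\label{r:lip}
Suppose that $\beta$ is only $L_\beta$-Lipschitz, and work in the original units. Mollifying in charts with a partition of unity gives smooth fields $\beta_n\to\beta$ uniformly, with Lipschitz constant at most $L_\beta+1\le\kappa$. For fixed $\delta$ and large $n$, the same walk has drift $\beta_n$ and noise $\xi_k+\sqrt\delta(\beta-\beta_n)(x_k)$. This noise satisfies the noise assumptions with $L_\xi$ and $L_S$ increased by $1$. By Girsanov's theorem, the time-$t$ laws of the diffusions converge in total variation. So Lemmas~\ref{l:short} and~\ref{l:avg} pass to the limit. Lemma~\ref{l:mom}(b) and the present appendix do not use smoothness of $\beta$.
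\end{remark}

\section{Proof of Lemma~\ref{l:lower}}\label{s:lower}
Here $\pi=\mathcal N(0,\frac12)$, and $\pi_\delta$ is the law of $\sum_{j\ge0}c_j\xi_j$ with $c_j=h(1-\delta)^j$. For $l=2,3,4$,
\[
\sum_jc_j^l=\frac{h^{l-2}}l\,(1+O(\delta)).
\]
We test against the $1$-Lipschitz functions $\sin$ and $\cos$. The sine is used for a similar purpose in \cite{Seo}.

(i) Let $\xi=2$ with probability $\frac15$, and $\xi=-\frac12$ otherwise. Then $\E\xi=0$, $\E\xi^2=1$ and $\E\xi^3=\frac32$, so $\log\E e^{ic\xi}=-c^2/2-ic^3/4+O(c^4)$ for small $c$. Summing over $j$ gives
\[
\int\sin\,d\pi_\delta=-\frac{e^{-1/4}}{12}\,h+O(\delta),\qquad\text{whereas}\qquad\int\sin\,d\pi=0 .
\]

(ii) Let $\xi$ be symmetric, with $|\xi|=1/h$ with probability $h^p/2$ and $|\xi|=\sigma$ otherwise, where
\[
\sigma^2=\frac{1-h^{p-2}/2}{1-h^p/2}\le1 .
\]
Then $\E\xi^2=1$, $\E|\xi|^p\le\frac32$ and $\E\xi^4\ge h^{p-4}/2$. Also $|c_j\xi|\le1$. We use $\cos z\ge1-z^2/2+z^4/25$ for $|z|\le1$, and $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$. These give
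\[
\log\E\cos(c_j\xi)\ge-\frac{c_j^2}2+c_j^4\Bigl(\frac{h^{p-4}}{50}-\frac14\Bigr).
\]
Summing over $j$, we find $\log\int\cos\,d\pi_\delta\ge-\frac14+\frac{h^{p-2}}{200}-O(\delta)$, whereas $\int\cos\,d\pi=e^{-1/4}$. Since $\delta=o(h^{p-2})$, the claim follows. \qed

\end{document}
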